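# A PLANAR D-SEPARATOR THEOREM AND THE LIMITS OF SHIELD-INDUCED PARTITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel structure learning for Bayesian networks benefits from large blocks of variables that are independent given a small conditioning set. Shield-Induced Partitioning (SIP) makes such splits more plentiful by reserving a residual component for a merge step. We determine how much this freedom gives in the worst case. Call a SIP *$R$-lean* if each main block is at least $R$ times as large as the conditioning component, with no restriction on the residual. For all large $R$, we construct $n$-node DAGs with planar skeletons in which the smaller block of every $R$-lean SIP has at most $nR^{-(1/2-o(1))\log_2 R}$ nodes. We also prove a matching separator theorem: every DAG with a planar skeleton, whatever its in-degrees, has an $R$-lean SIP whose blocks have at least $nR^{-(1/2+o(1))\log_2 R}-1$ nodes. The ratio of block size to conditioning size that planarity guarantees is therefore $2^{\sqrt{2\log_2 n}}$, up to a polylogarithmic factor, compared with order $\sqrt n$ for undirected planar graphs. For skeletons of fixed treewidth $w\ge2$, the corresponding block size is $\Theta(n/R^w)$, up to rounding. These results concern which partitions exist, so the constructions limit every discovery procedure.

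## 1 INTRODUCTION

A Bayesian network describes the conditional independencies of a distribution by a directed acyclic graph (DAG) (Pearl, 1988). Recovering the DAG is expensive when there are many variables, and a long line of work divides the task into smaller ones. The usual step finds two blocks that are d-separated by a third set and learns each block together with that set (Xie & Geng, 2008; Cai et al., 2013; Li et al., 2026). The conditioning set is copied into both subproblems, so the split is useful when the blocks are much larger than this set.

For undirected graphs, separator theorems say when such splits exist. An $n$-node planar graph has a balanced separator of size $O(\sqrt n)$ (Lipton & Tarjan, 1979). For DAGs, conditioning on a collider connects its parents. A theorem of Djidjev (2000) handles this at a cost: a planar DAG of in-degree at most $d$ has a balanced d-separator of size $O(\sqrt{dn})$. Chen (2001) gives a similar bound for map graphs. Such bounds say nothing when $d$ is linear in $n$. Clique-based separators (de Berg et al., 2021) tolerate large cliques, but may contain linearly many nodes. Ganian et al. (2024) study small d-separating sets for pairs of nodes rather than for large blocks.

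Shield-Induced Partitioning (Anonymous, 2027) offers a way around colliders. Alongside the blocks $\mathbf A_1,\mathbf A_2$ and the conditioning component $\mathbf C_0$, it allows a residual component $\mathbf C_1$ that is left out of local learning. A troublesome collider and its descendants can be placed there, much as they are excluded from the prefix sets of Shiragur et al. (2024). Anonymous (2027) shows how to learn from such a partition and notes that the gain depends on its quality, but gives no bound on the quality that is available.

We determine this quality for planar skeletons, including the leading constant in the exponent. If the blocks must be $R$ times as large as $\mathbf C_0$ and the residual is unrestricted, then the fraction of nodes that can be guaranteed in each block is, up to rounding,

$$R^{-\frac12\log_2R\,\pm\,O(\log\log R)}.$$

Thus the residual restores blocks of linear size for every fixed $R$, but at a superpolynomial price in $R$. We know of no earlier theorem of either kind for unrestricted in-degree. We also show that the price is $\Theta(R^w)$ for fixed treewidth $w\ge2$. Finally, for planar DAGs of in-degree at most $d$, the residual improves the worst-case ratio $\sqrt{n/d}$ by at most a factor $2^{O(\sqrt{\log d})}$.

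## 2 BACKGROUND

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG with $n$ nodes. Planarity and treewidth always refer to its skeleton, and logarithms have base 2. We write $A\perp_{\mathcal G}B\mid C$ for d-separation of disjoint node sets. Every DAG has a faithful distribution (Meek, 1995), so our examples also describe conditional independence in actual distributions.

Each node counts as its own ancestor. A set $T$ is *ancestral* if it contains the ancestors of all its members. Every prefix of a topological order is ancestral.

**Definition 2.1 (Moral graph).** *For an ancestral set $T$, the graph $M(T)$ has node set $T$ and joins two nodes if they are adjacent in $\mathcal G$ or have a common child in $T$.*

By Lauritzen et al. (1990), $A\perp_{\mathcal G}B\mid C$ holds exactly when $C$ separates $A$ from $B$ in $M(T)$, where $T$ is the set of ancestors of $A\cup B\cup C$. Two consequences will be used repeatedly. Separation in the moral graph of any ancestral set implies d-separation. Also, restricting $\mathcal G$ to an ancestral set does not change the d-separations within that set.

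**Definition 2.2 (Shield-Induced Partition; Anonymous, 2027).** *A SIP is a partition $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)$ of $\mathcal V$ such that $\mathbf A_1\perp_{\mathcal G}\mathbf A_2\mid\mathbf C_0$, and adding any single node of $\mathbf C_1$ to $\mathbf C_0$ destroys this d-separation.*

The following fact underlies the seed-and-expand procedure of that paper.

**Lemma 2.1.** *Every d-separation $A\perp_{\mathcal G}B\mid C$ extends to a SIP with $A\subseteq\mathbf A_1$, $B\subseteq\mathbf A_2$ and $\mathbf C_0=C$.*

*Proof.* Enlarge $(A,B)$ to a maximal pair d-separated by $C$. By maximality, each remaining node $v$ is d-connected to both blocks given $C$. Weak transitivity (Pearl, 1988) says that if two sets are d-separated both by $C$ and by $C\cup\{v\}$, then $C$ d-separates $v$ from one of them. Hence $C\cup\{v\}$ does not d-separate the blocks. □

We also use the theorem of Djidjev (2000). Every $n$-node planar graph with nonnegative node costs $c_v$ has a partition $(V_1,S,V_2)$ with no edge between $V_1$ and $V_2$, with $|V_1|,|V_2|\le2n/3$, and with $\sum_{v\in S}c_v=O\big((\sum_vc_v^2)^{1/2}\big)$.

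**Proposition 2.1 (Partitioning without a residual).** *Every planar DAG of in-degree at most $d$ has a partition $(A,B,C)$ of its nodes with $A\perp_{\mathcal G}B\mid C$, $|C|=O(\sqrt{(d+1)n})$ and $|A|,|B|\ge n/3-|C|$.*

*Proof.* Let $c_v$ be one plus the in-degree of $v$. There are at most $3n$ edges, so $\sum_vc_v^2\le4(d+1)n$. Let $C$ consist of $S$ and its parents, and put $A=V_1\setminus C$ and $B=V_2\setminus C$. A common child of nodes in $V_1$ and $V_2$ lies in $S$, so no moral edge joins $A$ to $B$. □

## 3 NODE PARTITIONING IN PLANAR NETWORKS

Consider the planar DAG with edges $p_i\to z\to q_i$ and $p_i\to q_i$ for $1\le i\le m$. If an ancestral set $T$ contains $z$, then the $p_i$ form a clique in $M(T)$. For any $C$, all but $3|C|$ nodes of $T$ then lie in one component of $M(T)-C$. So nonempty blocks that are four times as large as $\mathbf C_0$ require $z$ and every $q_i$ to lie in the residual. Once they do, the $p_i$ split into two blocks with $\mathbf C_0=\emptyset$.

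A general existence theorem must therefore allow a large residual. We leave it unrestricted, which also makes our negative results stronger.

### 3.1 A LEAN PARTITION

**Definition 3.1 (Lean SIP).** *The* size *of a SIP is $\min(|\mathbf A_1|,|\mathbf A_2|)$. The SIP is* $R$-lean *if its size is at least $R|\mathbf C_0|$. We write $b_R(\mathcal G)$ for the largest size of an $R$-lean SIP. Empty blocks are allowed, so this value may be zero.*

By Lemma 2.1, every d-separation $A\perp_{\mathcal G}B\mid C$ satisfies

$$\min(|A|,|B|)\le R|C|+b_R(\mathcal G).\tag{1}$$

**Theorem 3.1 (Planar d-Separator Theorem).** *There are constants $c$ and $R_0$ such that, for all $R\ge R_0$ and $n\ge1$:*

*(i) some planar DAG on $n$ nodes has $b_R(\mathcal G)\le nR^{-\frac12\log R+c\log\log R}$;*

*(ii) every planar DAG on $n$ nodes has $b_R(\mathcal G)+1\ge nR^{-\frac12\log R-c\log\log R}$.*

Both parts rest on the same effect. Many moral paths can cross inside the parent clique of a single node. Section 3.2 uses such crossings to build larger cliques, roughly doubling the path lengths at each level. Section 3.3 shows that planarity forces this doubling.

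### 3.2 A NETWORK WITHOUT LARGE LEAN PARTITIONS

Fix positive integers $J$ and $a_0$. Define $a_j,D_j$ for $0\le j\le J$, and $r_j$ for $0\le j<J$, by

$$a_{j+1}=J2^{J-j}a_j,\qquad D_j=2(J+1)a_j,\qquad r_j=2(J+1)2^{J-j}.$$

Then $D_{j+1}=r_jJa_j$.

**Definition 3.2 (Tile).** A *tile of level $j$* is a DAG built from a *body*, defined below. The body has a list of $D=D_j$ *ports* $p_1,\dots,p_D$ and a node set called the *core*. To complete the tile, add a *hub* $h$ whose parents are the core nodes. Then add *relays* $q_{D/2+1},\dots,q_D$, with edges

$$h\to q_D\to q_{D-1}\to\dots\to q_{D/2+1},\qquad p_i\to q_i\quad(i>D/2).$$

The *terminals* of the tile are $p_1,\dots,p_{D/2},q_{D/2+1},\dots,q_D$. Divide this list into consecutive groups of sizes $a_j,Ja_j,a_j,Ja_j$, called *west*, *south*, *east* and *north*.

- At level 0, the body is the path $p_1\to\dots\to p_{D_0}$, and the core is the whole body.
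- At level $j+1$, the body is a row of level-$j$ tiles $K^1,\dots,K^r$, where $r=r_j$. For $i<r$, match the east terminals of $K^i$, in reverse order, to the west terminals of $K^{i+1}$, directing the edges into $K^{i+1}$. The core consists of all north terminals in the row and the east terminals of $K^r$. The ports are the first $Ja_j$ terminals of $K^1$, followed by the south terminals of $K^2,\dots,K^r$.

Let $v_j$ be the number of nodes in a level-$j$ tile, and put $W=36J(J+1)2^J$.

**Lemma 3.1.** *Every tile has the following properties.*

*(a) It has a plane drawing in a rectangle, with its terminals in counterclockwise order on the sides that give them their names.*

*(b) The node $p_1$ is an ancestor of every node. Every body node is an ancestor of the hub, and the hub is an ancestor of every relay.*

*(c) The moral graph of the body contains disjoint paths, one from each port to the core.*

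*(d) $v_j\le Wa_j/2$, and $v_{j+1}\le Wa_j$ for $j<J$.*

*Proof.* We use induction on the level.

(a) The body and hub can be drawn with $p_1,\dots,p_D,h$ in this cyclic order on the outer face. At level 0, this is a polygon with chords to $h$. At higher levels, place the rectangles side by side and put $h$ above the row. The matchings between neighbouring rectangles do not cross. The edges to $h$ leave the first west side and all south sides exposed. Now place each $q_i$ just outside $p_i$ and draw the relay path. The terminals lie on the outer face in the required order.

(b) This is immediate at level 0. At higher levels, the first west terminal of $K^i$ reaches all of $K^i$, and hence the first west terminal of $K^{i+1}$. The body and hub of $K^i$ reach its north terminals, which are core nodes. Each east terminal is either a core node or a parent of a body node of the next tile.

(c) At level 0, use one-node paths. At higher levels, the induction hypothesis and the edges $p_i\to q_i$ give disjoint moral paths from all terminals of a sub-tile to its own core. That core is a moral clique. We can therefore join the paths of the $Ja_j$ terminals chosen as ports to the paths of the $Ja_j$ north terminals, in pairs.

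(d) Put $\lambda_j=v_j/D_j$. We have $\lambda_0\le2$ and $v_{j+1}\le r_jv_j+D_{j+1}$. Hence $\lambda_{j+1}+1\le2(1+1/J)(\lambda_j+1)$, and so $\lambda_j\le9\cdot2^j$ for $j\le J$. Thus $v_j\le18(J+1)2^ja_j$, which gives both bounds. □

Let $T$ be an ancestral set of a tile, and let $C\subseteq T$. Call the tile *closed* if its hub lies in $T$. In a closed tile, call a node *anchored* if it has a path to the core in $M(T)-C$. The core is a clique, so all anchored nodes lie in one component.

**Lemma 3.2.** *In a closed tile, at most $|C|$ terminals in $T$ and at most $W|C|$ nodes of $T$ are unanchored.*

*Proof.* By Lemma 3.1(b), $T$ contains the body. By (c), the terminals in $T$ have disjoint paths to the core. This proves the first claim.

For the second, we prove the bound $(W/2+2j)|C|$ at level $j$, which suffices since $2J\le W/2$. The hub is anchored if $C=\emptyset$, so the hub and relays together contribute at most $2|C|$. At level 0, the body contributes at most $|C|$.

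At level $j+1$, put $k_i=|C\cap K^i|$. If $k_i<a_j$, some north terminal is anchored within $K^i$. It belongs to the new core, so every node anchored within $K^i$ is anchored in the larger tile. Hence $K^i$ contributes at most $(W/2+2j)k_i$. If $k_i\ge a_j$, it contributes at most $v_j\le Wk_i/2$. Summing completes the induction. □

A residual component can leave tiles unfinished at every level. The next lemma shows that this helps little.

**Lemma 3.3.** *Let $T$ be any ancestral set of a tile, let $C\subseteq T$, and let $k\ge\max(|C|,a_0)$. Either $|T|\le Wk$, or some component of $M(T)-C$ misses at most $W(|C|+k)$ nodes of $T$ and contains more than $k-|C|$ west terminals.*

*Proof.* We use induction on the level $j$. Assume $|T|>Wk$. Lemma 3.1(d) gives $j\ge1$ and $a_{j-1}>k$. If the tile is closed, Lemma 3.2 proves the claim.

Otherwise, $T$ lies in the body. Let $K^t$ be the last sub-tile that meets $T$, and put $k_i=|C\cap K^i|$. Each $T\cap K^i$ is ancestral in $K^i$. By Lemma 3.1(b), the tiles $K^1,\dots,K^{t-1}$ are closed.

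For $i<t$, let $Z^i$ be the set of nodes anchored within $K^i$. It misses at most $Wk_i$ nodes of $T\cap K^i$ and contains at least $a_{j-1}-k_i>k-k_i$ west terminals of $K^i$.

Apply the induction hypothesis to $K^t$ with the same $k$. If $|T\cap K^t|\le Wk$, then $t\ge2$, and we discard these nodes. Otherwise, we obtain a connected set $Z^t$ that misses at most $W(k_t+k)$ nodes of $T\cap K^t$ and contains more than $k-k_t$ west terminals.

For $i\ge2$, each set $Z^i$ that has been defined contains more than $k-k_i\ge k_{i-1}$ west terminals. Their matched east terminals lie in $T$, and at most $k_{i-1}$ of those are outside $Z^{i-1}$. So an edge joins $Z^i$ to $Z^{i-1}$. The union of the $Z^i$ is therefore connected and misses at most $W(|C|+k)$ nodes. It contains more than $k-|C|$ west terminals of $K^1$, and these are west terminals of the whole tile. □

Now take a d-separation $A\perp B\mid C$ in a tile, with $A$ and $B$ nonempty. Apply Lemma 3.3 to the ancestors of $A\cup B\cup C$. No component meets both $A$ and $B$, so

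$$\min(|A|,|B|)\le2W\max(|C|,a_0).\tag{2}$$

Also $C\ne\emptyset$, since $p_1$ is an ancestor of every node.

*Proof of Theorem 3.1(i).* Take the largest $J$ with $2W<R$, so that $J=\log R-O(\log\log R)$. Put $a_0=\lceil n2^{-J(J+1)/2}\rceil$. Then $v_J\ge a_J\ge a_02^{J(J+1)/2}\ge n$. Let $\mathcal G$ consist of the first $n$ nodes of a level-$J$ tile in a topological order.

By (2), an $R$-lean SIP of positive size has $1\le|\mathbf C_0|<a_0$. In particular $a_0\ge2$, so $a_0\le2n2^{-J(J+1)/2}$. The size of the SIP is then at most

$$2Wa_0\le2Rn\,2^{-J^2/2}\le nR^{-\frac12\log R+O(\log\log R)}.\qquad\square$$

### 3.3 EXISTENCE OF LARGE LEAN PARTITIONS

Fix a plane drawing of $\mathcal G$, let $R$ be sufficiently large, and put $s=b_R(\mathcal G)+1$. Our goal is

$$\log(n/s)\le\tfrac12\log^2R+O(\log R\log\log R).\tag{3}$$

We use only planarity and the inequality $\min(|A|,|B|)\le R|C|+s$ from (1). Both persist in prefixes of a topological order. We may therefore assume $\log(n/s)\le\log^2R$: otherwise, the prefix with $\lfloor s2^{\log^2R}\rfloor$ nodes would meet this assumption and violate (3).

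Let $L=2^\Lambda$ be the least power of two with $L\ge10R\log^2R$. The first step is the standard region-growing argument (see Leighton & Rao, 1999).

**Lemma 3.4.** *Let $T$ be ancestral, and let $X,Y\subseteq T$ be disjoint sets with at least $m\ge8s$ nodes each. Then $M(T)$ contains at least $m/L^2$ disjoint paths from $X$ to $Y$, each with at most $L/2$ nodes.*

*Proof.* Take a maximal family of such paths, and let $F$ be its node set. Suppose the family has fewer than $m/L^2$ members. Then $|F|\le m/(8R)$, so $R|F|+s\le m/4$.

Start with $X'=X\setminus F$ and $Y'=Y\setminus F$, each of size at least $m/2$. While no moral edge joins them, take the smaller, say $X'$, and let $U$ be its set of outside neighbours in $M(T)-F$. The set $U\cup F$ separates $X'$ from $Y'$, so

$$|X'|\le R|U|+m/4\le R|U|+|X'|/2.$$

Add $U$ to $X'$. This multiplies $|X'||Y'|$ by at least $1+1/(2R)\ge2^{1/(2R)}$. The product stays between $s^2$ and $n^2$, so the process ends within $4R\log^2R$ steps. We obtain a path from $X$ to $Y$ that avoids $F$ and has at most $4R\log^2R+2\le L/2$ nodes. This contradicts maximality. □

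Disjoint moral paths may share colliders when drawn in the skeleton. The following notion records the disjointness that remains.

**Definition 3.3 (Bundle).** *A family of skeleton paths is* tail-disjoint *if no node is the tail of an edge on two different members. A* bundle *is a tail-disjoint family of paths with the same two distinct endpoints. Let $f(\ell)$ be the largest size of a bundle whose paths have at most $\ell$ edges.*

Clearly $f(1)\le1$. To *lift* a path in $M(T)$, replace each edge $u-v$ that is absent from the skeleton by $u\to z\leftarrow v$ with $z\in T$. All tails on the resulting walk lie on the original path. After loops are erased, the paths of Lemma 3.4 thus become tail-disjoint skeleton paths inside $T$, each with at most $L-2$ edges.

**Lemma 3.5.** *$n\le L^7\max(s,f(L))$.*

*Proof.* Let $T$ be an ancestral set with $t\ge sL^2$ nodes and maximum in-degree $d$. Proposition 2.1 and (1) give $t/3-s\le(R+1)\cdot O(\sqrt{(d+1)t})$. Thus $d+1=\Omega(t/R^2)$, and for large $R$ we get $d\ge t/L^2$.

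We may assume $n\ge sL^5$. Some node $y$ has at least $n/L^2$ parents. Applying the same fact to the ancestors of $y$ other than $y$, we find $x\ne y$ with at least $n/L^4$ parents. Choose disjoint sets $X$ of parents of $x$ and $Y$ of parents of $y$, each of size at least $n/(3L^4)\ge8s$.

Lemma 3.4 gives at least $n/L^7$ disjoint moral paths from $X$ to $Y$. Lift them, append the edges into $x$ and $y$, and erase loops. Every tail still lies on its original moral path, so the result is a bundle with paths of at most $L$ edges. □

The next lemma is the main use of planarity.

**Lemma 3.6 (Halving).** *For integers $1\le u\le\ell\le L/2$,*

$$f(2\ell)\le\max\Big\{sL,\ \frac{40L}{u}f(\ell),\ L^7f(u)\Big\}.$$

*Proof.* Let $N=f(2\ell)$, and suppose $N$ exceeds the first two terms. Take a bundle of $N$ paths with at most $2\ell$ edges each. Name its endpoints $x,y$ so that $y$ is not an ancestor of $x$.

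The *load* of a node $z\notin\{x,y\}$ is the number of bundle paths through it. Each such path reaches $z$ within $\ell$ steps from one of its ends, and at least half do so from the same end. Those subpaths form a bundle. Hence every load is at most $2f(\ell)$. The loads sum to at most $NL$.

At most one bundle path has an edge directed out of $x$. The others begin with edges joining $x$ to distinct parents. Put $m=\lfloor(N-1)/4\rfloor$, so that $m\ge N/5\ge8s$. Choose disjoint groups $X_1,X_2,X_3,X_4$ of $m$ of these parents each, with the groups occurring one after another around $x$.

Let $T$ be the set of ancestors of $x$ other than $x$. It contains neither $x$ nor $y$. By Lemma 3.4 and lifting, $T$ contains at least $m/L^2$ tail-disjoint skeleton paths from $X_1$ to $X_3$, each with at most $L$ nodes. Call them *crossings*.

A crossing $Q$ forms a cycle with $x$. The edges to $X_2$ and the edges to $X_4$ leave $x$ on opposite sides of this cycle, and $y$ is not on the cycle. So for one of these two groups, all $m$ bundle paths start on the side that does not contain $y$. None returns to $x$, and hence each meets $Q$. The loads on $Q$ therefore sum to at least $m$.

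Call a node *heavy* if its load is at least $m/(2L)$. There are at most $2NL^2/m\le10L^2$ heavy nodes in all. Those on $Q$ carry total load at least $m/2$, so their number is at least

$$\frac{m}{4f(\ell)}\ge\frac{N}{20f(\ell)}>\frac{2L}{u}.$$

Thus some subpath of $Q$ with at most $u$ edges joins two distinct heavy nodes. There are at most $50L^4$ pairs of heavy nodes, so one pair occurs for at least $m/(50L^6)\ge N/L^7$ crossings. The corresponding subpaths form a bundle, and $f(u)\ge N/L^7$. □

*Proof of Theorem 3.1(ii).* Put $g_i=\log\max(1,f(2^i)/s)$, so that $g_0=0$. For $0\le t\le i<\Lambda$, Lemma 3.6 with $\ell=2^i$ and $u=2^{i-t}$ gives

$$g_{i+1}\le\max\{g_i+\Lambda-i+t+6,\ \ g_{i-t}+7\Lambda\}.\tag{4}$$

Define

$$t_i=\Big\lceil\frac{7\Lambda}{\Lambda-i}\Big\rceil,\qquad\gamma_i=7\Lambda+\sum_{k<i}(\Lambda-k+t_k+6).$$

We show $g_i\le\gamma_i$ by induction, using (4) with $t=\min(t_i,i)$. The first term is at most $\gamma_{i+1}$. If $t=i$, the second term equals $7\Lambda\le\gamma_{i+1}$. If $t=t_i$, it is again at most $\gamma_{i+1}$, because

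$$\gamma_{i+1}-\gamma_{i-t}\ge(t+1)(\Lambda-i)\ge7\Lambda.$$

Since $\sum_{k<\Lambda}t_k=O(\Lambda\log\Lambda)$, Lemma 3.5 now gives

$$\log(n/s)\le7\Lambda+\gamma_\Lambda=\tfrac12\Lambda^2+O(\Lambda\log\Lambda).$$

Substituting $\Lambda=\log R+O(\log\log R)$ proves (3). □

### 3.4 CONSEQUENCES FOR RECURSIVE LEARNING

**Corollary 3.1 (Best guaranteed ratio).** *For all sufficiently large $n$:*

*(i) there is a planar DAG on $n$ nodes in which every d-separation satisfies*

$$\min(|A|,|B|)\le O\big(2^{\sqrt{2\log n}}\log n\big)\,|C|;$$

*(ii) every planar DAG on $n$ nodes has an $R$-lean SIP of positive size for $R=2^{\sqrt{2\log n}}/(\log n)^{O(1)}$.*

*Proof.* For (i), apply (2) with $a_0=1$ and $J=\lceil\sqrt{2\log n}\rceil$, and take an $n$-node prefix of the level-$J$ tile. For (ii), put $\log R=\sqrt{2\log n}-(c+1)\log\log n$. The right side of Theorem 3.1(ii) then exceeds 1. □

A d-separation within a local domain is also one in $\mathcal G$, so the negative results apply at every step of a recursion on the domains $\mathbf A_i\cup\mathbf C_0$. Suppose each branch has at most $H$ splits, each of size at most $\beta$ and with $|\mathbf C_0|\le k$. Follow the larger block down from the root. Every pair that is ever removed as a cross-block pair has an endpoint in one of the at most $H$ domains that branch off this path. Hence at most $H(\beta+k)n$ pairs are removed in this way.

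Removing a constant fraction of all pairs therefore requires $Hk\ge n^{1-o(1)}$ on the network of Corollary 3.1(i). With $R$-lean splits, it requires $H\ge R^{(1/2-o(1))\log R}$ on the network of Theorem 3.1(i).

## 4 FURTHER RESULTS

For skeletons of bounded treewidth, the dependence on $R$ is polynomial and its degree is exactly the treewidth bound.

**Theorem 4.1 (Bounded Treewidth).** *Let $w\ge2$, $R\ge13$ and $n\ge1$ be integers. Every $n$-node DAG of treewidth at most $w$ satisfies*

$$b_R(\mathcal G)+1\ge\frac{n}{4(w+1)(R+2)^w},$$

*and some such DAG satisfies $b_R(\mathcal G)\le n/(R-11)^w$.*

In particular, treewidth $\lfloor\log n\rfloor+1$ suffices to rule out all 13-lean SIPs of positive size, although the skeleton then has balanced separators of logarithmic size.

For planar DAGs of in-degree at most $d$, Proposition 2.1 gives a ratio of order $\sqrt{n/d}$ with an empty residual, provided $n/d$ exceeds a suitable constant. An unrestricted residual improves this only slightly in the worst case.

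**Theorem 4.2 (Bounded In-Degree).** *For all $16\le d\le n$, there is a planar DAG with $n$ nodes and in-degree at most $d$ in which every d-separation satisfies*

$$\min(|A|,|B|)\le2^{O(\sqrt{\log d})}\sqrt{n/d}\;|C|.$$

Both proofs are in Appendix A.

## 5 DISCUSSION

The residual component changes what can be guaranteed. Without it, even a star directed toward its centre has no split into two nonempty blocks. With it, every large planar DAG has blocks of linear size and a conditioning set that is any fixed small fraction of each block. Theorem 3.1 also shows the limit: no choice of seeds or expansion rule can make the dependence on that fraction polynomial.

These are results about the existence of partitions, and they are not lower bounds on the number of independence tests. The positive results do not bound the cost of merging, and we do not claim that seed-and-expand discovery finds the best partition. The negative results cover every method whose splits are d-separations. They do not cover overlapping partitions of the kind used by Shah et al. (2024).

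Lemma 3.6 uses the fact that a cycle separates the plane. We leave open whether every proper minor-closed class of skeletons satisfies $b_R(\mathcal G)+1\ge nR^{-O(\log R)}$.

## AI USE STATEMENT

The results, proofs and text of this paper were produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

All constructions are explicit, and no experiments are used. Theorem 3.1 is proved in Section 3, and Theorems 4.1 and 4.2 are proved in Appendix A.

## A SUPPORTING PROOFS

*Proof of Theorem 4.1.*

**Existence.** We may assume $n\ge4(w+1)$. Put $b=b_R(\mathcal G)$ and $m=n/(2w+2)$. Extend the skeleton to a $w$-tree, which has a tree decomposition whose bags are cliques of size $w+1$. Some bag leaves only components of size at most $n/2$ when deleted (Robertson & Seymour, 1986). No component is adjacent to the whole bag, since that would give a $K_{w+2}$ minor.

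Thus, for some node $z$ of the bag, the components not adjacent to $z$ contain at least $(n-w-1)/(w+1)\ge m$ nodes. Choose a union $V_1$ of them with $m\le|V_1|\le n/2$: take one component of size at least $m$ if possible, and otherwise add components greedily. Let $S$ be the bag without $z$, and let $V_2=\mathcal V\setminus(V_1\cup S)$. Then $|V_2|\ge n/2-w\ge m$, and no edge joins $V_1$ to $V_2$.

Fix a topological order, and list $S$ as $z_1,\dots,z_w$ in this order. For $0\le i<w$, let $T_i$ be the set of nodes before $z_{i+1}$, and let $T_w=\mathcal V$. Put $m_i=\min(|V_1\cap T_i|,|V_2\cap T_i|)$. The two sides are disconnected in $M(T_0)$, so $m_0\le b$.

For $i\ge1$, let $C$ consist of $z_1,\dots,z_i$ and the smaller of $V_1\cap T_{i-1}$ and $V_2\cap T_{i-1}$. An edge of $M(T_i)$ between the two sides joins parents of some $z_k$ with $k\le i$. Both its ends lie in $T_{i-1}$, so one lies in $C$. By (1),

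$$m_i-m_{i-1}\le R(m_{i-1}+i)+b.$$

For $u_i=m_i+i+1+b$, this gives $u_i\le(R+2)u_{i-1}$. Hence $m\le m_w\le(2b+1)(R+2)^w$, which proves the first bound.

**Construction.** Put $r=R-11\ge2$ and $\mu=\lceil n/r^w\rceil$. Take $\mu$ complete $r$-ary trees with levels $1,\dots,w+1$. Create nodes $z_1,\dots,z_w$ and a node $p_u$ for each tree vertex $u$. For $u$ at level $i\le w$, also create $q_u$ and the edges

$$p_u\to z_i\to q_u,\qquad p_u\to q_u,\qquad q_u\to p_{u'}\ \text{ for each child }u'\text{ of }u.$$

This DAG has at least $n$ nodes. It suffices to prove the bound for it and then take an $n$-node prefix.

For a tree decomposition, start with the bag $\{z_1,\dots,z_w\}$. For each root $u$, attach the bag $\{z_1,\dots,z_w,q_u\}$, and attach $\{z_1,q_u,p_u\}$ to that bag. The node $q_u$ and the $p$- and $q$-nodes below it in its own tree induce a tree. Take a width-one decomposition of this tree, add $z_2,\dots,z_w$ to every bag, and attach a bag containing $q_u$ to $\{z_1,\dots,z_w,q_u\}$. All bags have at most $w+1$ nodes.

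Now let $A\perp B\mid C$, and let $T$ be the set of ancestors of $A\cup B\cup C$. If $T$ contains no $z_i$, it contains only nodes $p_u$ with $u$ a root. Then $\min(|A|,|B|)\le\lfloor\mu/2\rfloor\le n/r^w$.

Otherwise, let $i$ be largest with $z_i\in T$. The level-$i$ nodes $p_u$ form a clique in $M(T)$, and $T$ contains all earlier levels. Its only possible nodes beyond level $i$ are $p$-nodes of level $i+1$. Call a node of $T$ *lost* if it has no path to the clique in $M(T)-C$. We count lost nodes in three groups.

- For each $u$ at level $i$, the members of $T$ among $p_u$, $q_u$ and the children of $q_u$ form a connected set of size at most $r+2$. These sets are disjoint, so they contain at most $(r+2)|C|$ lost nodes.
- For each $u$ at an earlier level, follow the tree from $p_u$ to level $i$, taking the second child once and the first child thereafter. Each node lies on at most two such paths. So at most $2|C|$ paths meet $C$, and at most $4|C|$ earlier $p$- and $q$-nodes are lost.
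- For $k<i$, the node $z_k$ is lost only if it lies in $C$ or a path starting at level $k$ meets $C$. The node $z_i$ is lost only if $C\ne\emptyset$. This accounts for at most $4|C|$ further nodes.

Thus $\min(|A|,|B|)\le(r+10)|C|=(R-1)|C|$. This case gives no $R$-lean SIP of positive size. □

*Proof of Theorem 4.2.* Take $a_0=1$ and $J=\lceil\sqrt{2\log d}\rceil$, so that $W=2^{O(\sqrt{\log d})}$. Then $v_0=3J+4\le d<v_J$. Let $j$ be largest with $v_j\le d$, and write $a=a_j$ and $v=v_j$. By Lemma 3.1(d), $d<Wa\le Wv$. Put $m=\lceil\sqrt{n/v}\rceil\le2\sqrt{Wn/d}$.

Arrange level-$j$ tiles in an $m\times m$ array, and add noncrossing directed matchings as follows.

- Outside the first column, match the east terminals of the left neighbour into the west terminals of each tile. If the tile has a lower neighbour, also match the north terminals of that neighbour into its south terminals.
- In the first column, match $a$ north terminals of the lower neighbour, if there is one, into the west terminals. Route these edges around the lower left corner of the tile.

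The tile supplying the west terminals is the *feeder*. Each tile feeds at most two others. The resulting DAG is planar and has a single source. A node gains at most one parent from outside its tile, so all in-degrees are at most $v\le d$. There are at least $n$ nodes, and again it suffices to treat the whole DAG.

Let $A\perp B\mid C$ with $A,B$ nonempty, and let $T$ be the set of ancestors of $A\cup B\cup C$. Put $k=|C|$, which is at least 1 because there is a single source. We apply the terms *closed* and *anchored* to each tile using its portions of $T$ and $C$.

By Lemma 3.1(b), the left and lower neighbours of a closed tile are closed, so the closed tiles form a Young diagram. Every tile that meets $T$, other than the corner tile, has a closed feeder. Hence at most one tile per row meets $T$ without being closed. If no tile is closed, then $T$ lies in the corner tile, and Lemma 3.3 gives $\min(|A|,|B|)\le2Wk$.

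Otherwise, call a closed tile *bad* if it contains at least $a/2$ nodes of $C$. There are $\beta\le2k/a$ bad tiles. Two neighbouring closed tiles are joined by at least $a$ disjoint edges between terminals. If neither is bad, Lemma 3.2 shows that one of these edges has both ends anchored.

Let $\sigma$ be the side of the largest square at the corner of the diagram. Its first $\sigma$ rows and first $\sigma$ columns cover the diagram, and each of these rows meets each of these columns. If $\beta<\sigma$, let $\mathcal Z$ be the union of those rows and columns that contain no bad tile. It is connected. If $\beta\ge\sigma$, let $\mathcal Z$ be empty. In both cases $\mathcal Z$ omits at most $2m\beta$ closed tiles, and the anchored nodes of its tiles lie in one component of $M(T)-C$, taken to be empty if $\mathcal Z$ is.

We count the nodes of $T$ outside this component.

- The omitted closed tiles and the tiles they feed contain at most $6m\beta v\le6mWk$ nodes.
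- The tiles of $\mathcal Z$ contribute at most $Wk$ nodes, by Lemma 3.2.
- At most $m$ further tiles meet $T$, and each has its feeder in $\mathcal Z$. Apply Lemma 3.3 to such a tile $K$. Either $|T\cap K|\le Wk$, or a connected set contains all but $2Wk$ nodes of $T\cap K$ and more than $k-|C\cap K|$ west terminals. The feeder has at most $k-|C\cap K|$ unanchored terminals in $T$, so this set joins the component. These tiles contribute at most $2mWk$ nodes.

The component cannot meet both $A$ and $B$. Therefore

$$\min(|A|,|B|)\le9mWk\le18W^{3/2}\sqrt{n/d}\;|C|.\qquad\square$$
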